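\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Robustness of Diagonal Adaptive Gradient Methods Under Arbitrary Adaptation: Nonconvex Analytic Costs and a Threshold at Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive gradient flows are globally asymptotically stable for every continuous adaptation law when the cost is radially unbounded and has a single critical point. This work asks whether that indifference to the adaptation law survives errors in the gradient when the gain is diagonal, as in RMSProp and AdaHessian. Within this class of costs, and without convexity, the answer is yes for every real-analytic cost in dimension at most three and for generic polynomial costs in every dimension. From any bounded set of initial parameters, sufficiently small errors of size $\delta$ raise the cost by at most $C\delta^\alpha$, with $C$ and $\alpha$ independent of the gain and the adaptation law. From dimension four on, the answer can be no. For an explicit quartic and the RMSProp gain, a specially constructed adaptation law sends the parameters to infinity under errors that tend to zero. The positive results come from a \L{}ojasiewicz-type inequality that uses only the signs of the velocity components. It also identifies exactly the continuously differentiable subanalytic costs on which every bounded trajectory converges under arbitrary nonnegative diagonal gains and vanishing errors: those whose restrictions to coordinate slices have isolated critical points.
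\end{abstract}

\section{Introduction}

RMSProp \cite{tieleman} and AdaHessian \cite{yao} give each parameter its own gain, which a filter computes from past derivatives of the cost. Wang, McNamee, Nili Ahmadabadi, and Krsti\'c \cite{wang} treat such a method as an interconnection of the parameter update and the filter. They prove global asymptotic stability (GAS), with explicit Lyapunov functions, for every continuous adaptation law and every radially unbounded cost with a single critical point. The adaptation law is immaterial because the cost decreases whatever the filter does. One purpose they give for these Lyapunov functions is robustness analysis. That analysis meets an obstacle at once. If the gradient carries an error, as it does under sampling, momentum, or extremum seeking, the cost can increase. The usual bound on the increase involves the condition number of the gain, which is set by the adaptation law and can be arbitrarily large.

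Existing results do not remove this dependence for nonconvex costs. Input-to-state stability (ISS) of perturbed gradient flows \cite{sontag,cui} and H\"older error bounds for inexact semialgebraic descent \cite{blmp} are proved in a fixed metric. ISS of RMSProp with respect to its step size is known for strongly convex costs \cite{dimitrieski}. The convergence theorem of \L{}ojasiewicz \cite{loj} and its descendants \cite{absil,attouch,barakat} need an angle condition, or bounds on the gain that play the same role. Without such bounds, diagonal gains include coordinate descent in any order, which can cycle away from all critical points, as Powell showed in three variables \cite{powell}. The standard remedies are two blocks, convexity or uniqueness in the subproblems, or proximal terms \cite{grippo,tseng,attouch}, and smooth convexity alone does not make the iterates converge \cite{curiosities}. The closest gain-independent results are linear. Projections onto finitely many affine subspaces, applied in any order, have bounded orbits \cite{aharoni,meshulam,bauschke}, and the orbits have finite length when the subspaces are linear \cite{gunturk}. These correspond to convex quadratic costs.

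\noindent\textbf{Main Contribution:} For $\mathcal C^1$ subanalytic costs we isolate a geometric condition, sign rigidity, under which a descent inequality holds with constants independent of the diagonal gain (Theorem~\ref{thm:descent}). For the costs of \cite{wang} that meet this condition, it gives a semiglobal ISS estimate for small errors whose error term is the same for all adaptation laws (Theorem~\ref{thm:robust}). That estimate holds for all real-analytic costs of \cite{wang} if and only if the dimension is at most three, and it holds for generic polynomial ones in every dimension (Corollary~\ref{cor:threshold}). For $\mathcal C^1$ subanalytic costs with any number of critical points, we give necessary and sufficient conditions for stationarity and for convergence of bounded trajectories under arbitrary diagonal gains and vanishing errors (Theorem~\ref{thm:exact}). The constants and exponents depend on the cost and are not explicit.

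Notation: $|\cdot|$ is the Euclidean norm, $\|d\|$ is the essential supremum of $|d(t)|$, and $\partial_iJ=\partial J/\partial\vartheta_i$. Balls are closed, and the distance to the empty set is infinite. The vector $\sgn\nabla J\in\{-1,0,1\}^n$ is taken componentwise. For $S\subset\{1,\dots,n\}$, $\R^S$ is the span of the corresponding coordinate axes, and a \emph{slice} is a set $a+\R^S$.

\section{Motivating Example}
\label{sec:example}

Let $n=4$, write $u=\vartheta_3+\vartheta_4$ and $v=\vartheta_3-\vartheta_4$, and take
\begin{equation}
\label{eq:quartic}
J_\star(\vartheta)=(\vartheta_1^2+\vartheta_2^2-u^2)^2+u^4+16u^2v\vartheta_1+2^{15}v^4 .
\end{equation}
With $\varrho=\vartheta_1^2+\vartheta_2^2$, Young's inequality gives
\[
16u^2|v\vartheta_1|\le\tfrac12u^4+\tfrac14\varrho^2+2^{14}v^4 .
\]
Since $(\varrho-u^2)^2+\frac12u^4\ge\frac13\varrho^2$, we get $J_\star\ge\frac1{12}\varrho^2+2^{14}v^4$. Also $J_\star=2u^4$ when $\varrho=v=0$. Thus $J_\star$ is a positive definite form, and by Euler's identity the origin is its only critical point. Consider the system
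\begin{subequations}
\label{eq:example}
\begin{align}
\dot\vartheta_i&=-\frac{\partial_iJ_\star(\vartheta)+d_i}{1+\sqrt{|\varphi_i|}},\qquad i=1,\dots,4,\\
\dot\varphi&=\omega_\ell\,(q(\vartheta)-\varphi),
\end{align}
\end{subequations}
which has the RMSProp gain and a gradient error $d$. For $d=0$ it is GAS for every continuous $q$ with $q(0)=0$ \cite[Th.~1]{wang}. We construct one such $q$ for which an error tending to zero produces an unbounded solution.

For $t\ge t_0$, with $t_0$ large, put $\psi=\sqrt{2t}$ and
\begin{gather*}
u=\ln\psi+\frac{2\sin2\psi}{\psi},\qquad v=-\frac{10\sin\psi}{\psi},\\
(\vartheta_1,\vartheta_2)=u\,(\cos\psi,\sin\psi).
\end{gather*}
Along this curve, with the upper signs for the index $3$,
\begin{align*}
\partial_1J_\star&=16u^2v,\qquad \partial_2J_\star=0,\qquad \dot\vartheta_{1,2}=O(u/\psi),\\
\partial_{3,4}J_\star&=4u^3(1\pm4\cos\psi)+O(u^2/\psi),\\
\dot\vartheta_{3,4}&=-\psi^{-2}(1\pm4\cos\psi)\left(\tfrac32\mp\cos\psi\right)+O(\psi^{-3}).
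\end{align*}
Choose the gains and errors
\[
k_{1,2}=1,\quad k_{3,4}=\frac{\frac32\mp\cos\psi}{4u^3\psi^2},\quad d_i=-\frac{\dot\vartheta_i}{k_i}-\partial_iJ_\star .
\]
Then $d=O(u^3/\psi)\to0$, while $|\vartheta|\to\infty$. These gains are produced by $\varphi_i=(k_i^{-1}-1)^2$.

The curve is injective, because $\vartheta$ determines $u$ and $\psi$ modulo $2\pi$, and $u$ strictly increases over each full turn. It is also proper and misses the origin. We may therefore prescribe $q(\vartheta(t))=\varphi(t)+\dot\varphi(t)/\omega_\ell$ and $q(0)=0$, and extend $q$ continuously to $\R^4$ by Tietze's theorem. The curve now solves \eqref{eq:example}.

The mechanism is visible on the circles $\{v=0,\ \varrho=u^2\}$ with $u>0$ fixed. There $\partial_1J_\star=\partial_2J_\star=0$, so an arbitrarily small error can carry the state around. On one arc $\partial_3J_\star<0$, and on the opposite arc $\partial_4J_\star<0$. Hence $\vartheta_3$ and $\vartheta_4$ can take turns increasing, each by an honest descent step. The rest of this work shows that, for subanalytic costs, robustness can be lost only if a partial derivative changes its sign along such a cost-free path.

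\section{Problem Statement}
\label{sec:problem}

We study the interconnection of \cite{wang} with a measurable, bounded gradient error $d$:
\begin{subequations}
\label{eq:system}
\begin{align}
\dot\vartheta&=-K(\varphi)\,(\nabla J(\vartheta)+d),\\
\dot\varphi&=\omega_\ell\,(q(\vartheta,d)-\varphi).
\end{align}
\end{subequations}
Here $\vartheta\in\R^n$, $\varphi\in\R^m$, and $\omega_\ell>0$. The adaptation law $q$ and the gain $K$ are continuous, and $K(\varphi)$ is diagonal and positive definite. The first assumption below is the cost class of \cite{wang}. Each result states which assumptions it uses.

\begin{asmp}[Single Critical Point]
\label{as:class}
$J\in\mathcal C^1$ is radially unbounded, $J(0)=0$, and $J(\vartheta)>0$ and $\nabla J(\vartheta)\ne0$ for $\vartheta\ne0$.
\end{asmp}

\begin{asmp}[Subanalytic Cost]
\label{as:tame}
$J\in\mathcal C^1$, and its restriction to every ball is globally subanalytic.
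\end{asmp}

Assumption~\ref{as:tame} covers all real-analytic costs and all $\mathcal C^1$ semialgebraic costs. To obtain estimates that do not involve $K$, $q$, or $\omega_\ell$, we consider
\begin{equation}
\label{eq:param}
\dot\vartheta_i=-k_i(t)\,(\partial_iJ(\vartheta)+d_i(t)),\qquad i=1,\dots,n,
\end{equation}
with arbitrary locally integrable gains $k_i\ge0$. Solutions are absolutely continuous. They need not be unique, and our estimates apply to all of them. Let $\tau(t)=\int_0^t\min_ik_i(s)\,ds$.

\begin{defn}
\label{def:robust}
A cost is \emph{uniformly robust} if for every $R>0$ there are $\delta_0,C,\alpha>0$ such that every solution of \eqref{eq:param}, for any gains, with $J(\vartheta(0))\le R$ and $\|d\|\le\delta_0$ satisfies
\begin{equation}
\label{eq:iss}
J(\vartheta(t))\le\min\{J(\vartheta(0)),\,C\tau(t)^{-\alpha}\}+C\|d\|^\alpha .
\end{equation}
\end{defn}

Some dependence of $\delta_0$ on $R$ is unavoidable, since Assumption~\ref{as:class} lets $\nabla J$ vanish at infinity.

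An absolutely continuous curve $\gamma$ on a compact interval is a \emph{$\delta$-curve} if
\begin{equation}
\label{eq:curve}
\dot\gamma_i\,\partial_iJ(\gamma)\le\delta\,|\dot\gamma_i|\quad\text{a.e., for every }i .
\end{equation}
In words, a coordinate may move uphill only where its slope is at most $\delta$. Every piece of a solution of \eqref{eq:param} is a $\|d\|$-curve. The \emph{drop} of a curve from $a$ to $b$ is $J(a)-J(b)$.

\begin{defn}
A Lipschitz path is \emph{neutral} if it lies in a slice $a+\R^S$ and $\partial_iJ=0$ along it for all $i\in S$. The cost is \emph{sign-rigid} if $\sgn\nabla J$ is constant along every neutral path. It is \emph{slice-isolated} if every neutral path is constant.
\end{defn}

The cost is constant along a neutral path, and slice-isolated costs are sign-rigid. Under Assumption~\ref{as:tame}, $J$ is slice-isolated exactly when its restriction to every slice has isolated critical points. The circles of Section~\ref{sec:example} show that $J_\star$ is not sign-rigid.

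We write \emph{definable} for globally subanalytic. Sets and maps described by first-order formulas in definable objects are definable. We use the following standard facts \cite{vdd,vddm}.
\begin{enumerate}
\item[(F1)] A definable set has finitely many connected components. Two points of a component are joined in it by a definable path, which has a Lipschitz parametrization. In a definable family of sets, the relation of lying in the same component is definable.
\item[(F2)] A definable surjection has a definable right inverse. Outside a closed definable subset of smaller dimension, a definable set is a $\mathcal C^1$ manifold on which finitely many given definable maps are $\mathcal C^1$ and have locally constant rank.
\item[(F3)] A closed definable equivalence relation on a compact definable set $X$ has as its classes the fibers of a continuous definable map $X\to\R^l$ \cite[Ch.~10, (2.15)]{vdd}.
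\item[(F4)] A positive definable function on an interval $(0,r_0)$ is at least $r^N$ for some integer $N\geq1$ and all small $r$.
\end{enumerate}
Call a function $c\,r^N$, with $c>0$ and integer $N\ge1$, a \emph{power} of $r$. We use (F4) in the following form. If, for each small $r$, a definable property of $(r,\epsilon)$ holds for all sufficiently small $\epsilon>0$, then it holds for all $\epsilon$ below some power of $r$.

\section{Baseline Result: A Descent Inequality Without a Gain}
\label{sec:baseline}

The following theorem says that motion transverse to the neutral paths always has a price in the cost, however the coordinates are weighted.

\begin{thm}
\label{thm:descent}
Let $J$ be sign-rigid and satisfy Assumption~\ref{as:tame}, and let $X\subset\R^n$ be a ball. There are a continuous definable map $\Pi:X\to\R^l$ and constants $c,C,\alpha,p>0$ with the following properties. First, $\Pi(a)=\Pi(b)$ if and only if a neutral path in $X$ joins $a$ to $b$. Second, for every $\delta\ge0$, every $\delta$-curve in $X$ from $a$ to $b$ satisfies
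\begin{equation}
\label{eq:descent}
J(b)+c\,|\Pi(b)-\Pi(a)|^p\le J(a)+C\delta^\alpha .
\end{equation}
If $J$ is slice-isolated, $\Pi$ can be taken to be the identity.
\end{thm}

\begin{proof}
We collapse the neutral paths, cut the quotient into strata on which the inequality is a first-order statement, and add the strata one at a time.

\textbf{Collapsing the neutral paths.} Let $S(a)=\{i:\partial_iJ(a)=0\}$. By sign rigidity, every neutral path through $a$ is neutral for the index set $S(a)$. So being joined by a neutral path in $X$ is an equivalence relation. By (F1) it is definable, and the class of $a$ is the component containing $a$ of
\begin{equation}
\label{eq:slicecrit}
\{b\in X\cap(a+\R^S):\ \partial_iJ(b)=0\ \ \forall i\in S\}
\end{equation}
with $S=S(a)$. The relation is closed. Indeed, let $a_j\to a$ and $b_j\to b$, with $a_j$ equivalent to $b_j$. Along a subsequence, $S(a_j)=S$ is fixed and the classes of the $a_j$ converge in the Hausdorff metric. Their limit is a connected subset of \eqref{eq:slicecrit} that contains $a$ and $b$, so $a$ and $b$ are equivalent by (F1).

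Let $\Pi$ be given by (F3), or let it be the identity if $J$ is slice-isolated. Put $Y=\Pi(X)$ and $D(a,b)=|\Pi(b)-\Pi(a)|$. On the fiber over $y\in Y$, the cost is constant, the sign vector has a constant value $\sigma(y)$, and each coordinate $\vartheta_i$ with $\sigma_i(y)\ne0$ is constant. By compactness and (F4), there are $C_1$ and $N_1\geq1$ with
\begin{equation}
\label{eq:holder}
|J(b)-J(a)|\le C_1D(a,b)^{1/N_1},\qquad a,b\in X .
\end{equation}

\textbf{The strata.} We construct closed definable sets
\[
Y=A_0\supset A_1\supset\dots\supset A_L=\emptyset
\]
such that each $y\in A_k\setminus A_{k+1}$ admits $\lambda>0$ with the following properties, where $W$ is the ball of radius $\lambda$ about $y$.
\begin{enumerate}
\item[(P1)] $\sigma$ is constant on $A_k\cap W$.
\item[(P2)] If $\sigma_i(y)\ne0$ and $\Pi(a)\in W$, then $\sigma_i(y)\,\partial_iJ(a)\ge\lambda$.
\item[(P3)] If $\Pi(a),\Pi(b)\in A_k\cap W$ and $\sigma_i(y)(b_i-a_i)\le0$ for all $i$, then $J(b)\le J(a)-\lambda D(a,b)$.
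\end{enumerate}
Property (P2) holds at every $y\in Y$ for small $\lambda$, because $\Pi^{-1}(W)$ shrinks to the compact fiber over $y$.

Let $\zeta:Y\to X$ be a definable right inverse of $\Pi$. Given $A_k$, choose by (F2) a closed definable $A_{k+1}\subset A_k$ of smaller dimension such that $A_k\setminus A_{k+1}$ is a $\mathcal C^1$ manifold on which $\sigma$ is locally constant, $\zeta$ is $\mathcal C^1$, and every subvector of $\zeta$ has locally constant rank. This gives (P1), and the construction terminates.

For (P3), fix $y$ and let $B=\{i:\sigma_i(y)\ne0\}$. The fibers with sign vector $\sigma(y)$ and prescribed coordinates in $B$ are components of a single set \eqref{eq:slicecrit}, so there are finitely many of them. Hence $(\zeta_i)_{i\in B}$ is finite-to-one on $A_k$ near $y$. Having constant rank, it is an immersion there. Thus $\sum_{i\in B}|b_i-a_i|\ge c'D(a,b)$ for some $c'>0$ whenever $\Pi(a),\Pi(b)\in A_k$ are close to $y$. Put $g=\nabla J(\zeta(y))$, so that $g_i=0$ for $i\notin B$. Since $J\circ\zeta$ is $\mathcal C^1$ on the manifold,
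\[
J(b)-J(a)=\sum_{i\in B}g_i(b_i-a_i)+o(D(a,b))
\]
as $\Pi(a),\Pi(b)\to y$ within $A_k$. Under the sign condition in (P3), the sum equals $-\sum_{i\in B}|g_i||b_i-a_i|$. This proves (P3).

If (P1)--(P3) hold at $y$ with $\lambda$, they hold with $\lambda/2$ at all points of $A_k$ within $\lambda/2$ of $y$. One $\lambda$ therefore serves any compact subset of $A_k\setminus A_{k+1}$.

\textbf{The induction.} Put $e_k(a)=\dist(\Pi(a),A_k)$. We prove the following statement for $k=0,\dots,L$.

\smallskip
\noindent$(H_k)$ \emph{There is an integer $p_k$ such that, for all small $r>0$, every $r^{p_k}$-curve in $X$ on which $e_k\ge r$, and whose endpoints satisfy $D(a,b)\ge r$, has drop at least $r^{p_k}$.}
\smallskip

Statement $(H_0)$ is vacuous. Assume $(H_k)$. Below, $r$ is sufficiently small, all powers are powers of $r$, and all curves lie in $X$ and satisfy $e_{k+1}\ge r$. The set
\[
M_r=\{y\in A_k:\dist(y,A_{k+1})\ge r/2\}
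\]
is compact. By (F4), (P1)--(P3) hold on all of $M_r$ with a power $\lambda\le r$. Call a curve \emph{short} if its $D$-diameter is at most $\lambda/2$. We always take $\delta<\lambda$.

\textbf{Step 1: Two points near the stratum.} \emph{For each power $\eta$ there is a power $\epsilon$ such that, if $a$ precedes $b$ on a short $\delta$-curve and $e_k(a),e_k(b)\le\epsilon$, then}
\begin{equation}
\label{eq:near}
J(b)\le J(a)-\lambda D(a,b)+\eta .
\end{equation}
Take $\epsilon\le\lambda/2$, and let $y\in A_k$ be nearest to $\Pi(a)$. Then $y\in M_r$, and the image of the curve under $\Pi$ stays within $\lambda$ of $y$. By (P2) and \eqref{eq:curve}, each $\sigma_i(y)\gamma_i$ is nonincreasing. So $(y,a,b)$ belongs to the set $T_r$ of triples in $M_r\times X\times X$ with
\begin{gather*}
|\Pi(a)-y|\le\lambda,\qquad |\Pi(b)-y|\le\lambda,\\
\sigma_i(y)(b_i-a_i)\le0\quad\forall i .
\end{gather*}
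This set is definable, and it is compact by (P1). By (P3), the continuous function $J(b)-J(a)+\lambda D(a,b)$ is nonpositive on the part of $T_r$ where $e_k(a)=e_k(b)=0$. It is therefore at most $\eta$ where $e_k(a),e_k(b)\le\epsilon$, for some $\epsilon>0$. By (F4), $\epsilon$ can be a power. Note that \eqref{eq:near} holds no matter how often the curve approaches and leaves $A_k$ between $a$ and $b$.

\textbf{Step 2: Short curves gain little.} \emph{For each power $\eta$ there is a power $\delta$ such that every short $\delta$-curve has drop at least $-3\eta$.}

Take $\epsilon$ from Step~1. Decrease it, using \eqref{eq:holder}, so that $D(a,b)\le\epsilon$ implies $|J(b)-J(a)|\le\eta$. Let $\delta\le\epsilon^{p_k}$. A $\delta$-curve on which $e_k\ge\epsilon$ has drop at least $-\eta$. This follows from $(H_k)$ if its endpoints are $\epsilon$ apart in $D$, and from the choice of $\epsilon$ otherwise. Any other short $\delta$-curve is cut at the first and last times at which $e_k\le\epsilon$. Each outer piece is a point or satisfies $e_k\ge\epsilon$, and the middle piece has drop at least $-\eta$ by \eqref{eq:near}.

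\textbf{Step 3: Short curves that move must drop.} \emph{There are powers $\eta_0$ and $\delta$ such that every short $\delta$-curve whose endpoints satisfy $D(a,b)\ge\lambda/4$ has drop at least $\eta_0$.}

Take $\epsilon\le\lambda/4$ from Step~1 with $\eta=\lambda^2/8$. If $e_k\le\epsilon$ at both endpoints, the drop is at least $\lambda^2/8$ by \eqref{eq:near}. Otherwise, follow the curve from an endpoint with $e_k>\epsilon$ until the $D$-distance from that endpoint first equals $\epsilon/2$. On this piece $e_k\ge\epsilon/2$, so by $(H_k)$ its drop is at least $(\epsilon/2)^{p_k}$, provided $\delta\le(\epsilon/2)^{p_k}$. By Step~2, a small enough power $\delta$ makes the drop of the remaining piece at least $-\frac12(\epsilon/2)^{p_k}$.

\textbf{Step 4: Arbitrary curves.} Let a $\delta$-curve have endpoints with $D(a,b)\ge r$. Cut it each time its $D$-distance from the previous cut reaches $\lambda/4$. This gives finitely many short pieces, at least one of which is complete. Each complete piece has drop at least $\eta_0$ by Step~3. For a small enough power $\delta$, the last piece has drop at least $-\eta_0/2$ by Step~2. The total drop is at least $\eta_0/2$, which proves $(H_{k+1})$.

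\textbf{Combining the scales.} Since $A_L=\emptyset$, statement $(H_L)$ applies to all curves in $X$, say for $r\le r_0\le1$ and with exponent $p$. Consider a $\delta$-curve with $D=D(a,b)$. If $D=0$, then $J(a)=J(b)$ and \eqref{eq:descent} is immediate. Otherwise put $r=\min\{D,r_0\}$. If $\delta\le r^p$, the drop is at least $r^p\ge cD^p$ for a suitable $c$, because $Y$ is bounded. If $r^p<\delta<r_0^p$, then $D<\delta^{1/p}$, and \eqref{eq:descent} follows from \eqref{eq:holder} with $\alpha=1/(N_1p)$. If $\delta\ge r_0^p$, it holds after enlarging $C$.
\end{proof}

Stratification and the power bound (F4) are the usual tools behind the \L{}ojasiewicz inequality \cite{loj,vddm}. The classical argument uses them to bound the length of a trajectory by a function of the drop. That is impossible here, since the length can be infinite (Section~\ref{sec:length}). Step~1 replaces the length bound by comparing only two points of the curve.

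\section{Consequences for Robustness and Convergence}
\label{sec:consequences}

\subsection{Robustness for Every Adaptation Law}

\begin{thm}
\label{thm:robust}
A sign-rigid cost satisfying Assumptions~\ref{as:class} and~\ref{as:tame} is uniformly robust.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:descent} on a ball $X$ containing $\{J\le R+1\}$, and choose $\delta_0\le1$ with $C\delta_0^\alpha<1$. Let $\delta=\|d\|\le\delta_0$. By \eqref{eq:descent}, the solution cannot reach the level $R+1$, and
\begin{equation}
\label{eq:overshoot}
J(\vartheta(t))\le J(\vartheta(s))+C\delta^\alpha,\qquad 0\le s\le t .
\end{equation}

Let $\epsilon>0$ be small. The sign vector is nonzero on $\{J\ge\epsilon\}$. By (P2), compactness, and (F4), there is a power $\rho$ of $\epsilon$ with the following property. For every $a\in X$ with $J(a)\ge\epsilon$, some $\partial_iJ$ has a fixed sign and modulus at least $\rho$ on $\{b\in X:D(a,b)\le\rho\}$. For a large integer $N$, the condition $\delta\le\epsilon^N$ implies $\delta\le\rho/2$ and $C\delta^\alpha\le c\rho^p/2$.

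Under that condition, and as long as $J\ge\epsilon$, cut the solution each time its $D$-distance from the previous cut reaches $\rho$. Every complete piece has drop at least $c\rho^p/2$, so there are at most $2R/(c\rho^p)$ of them. On each piece, some coordinate $\vartheta_i$ moves monotonically with speed at least $k_i\rho/2$. Hence $\tau$ grows by at most $2\diam(X)/\rho$ per piece. After enlarging $N$, the cost has fallen below $\epsilon$ by the time $\tau$ reaches $\epsilon^{-N}$. From then on, $J\le\epsilon+C\delta^\alpha$ by \eqref{eq:overshoot}.

Given $t$, take $\epsilon=\max\{\delta,1/\tau(t)\}^{1/N}$. If this number is not small enough for the argument above, use $J\le R+1$ instead. With a larger $C$ and a smaller $\alpha$, both cases give $J(\vartheta(t))\le C\tau(t)^{-\alpha}+C\delta^\alpha$. Together with \eqref{eq:overshoot}, this is \eqref{eq:iss}.
\end{proof}

For homogeneous costs the conclusion is global. Let $J$ be uniformly robust and positively homogeneous of degree $\nu>1$. Choose $\delta_1>0$ so that solutions starting in $\{J\le1\}$ with $\|d\|\le\delta_1$ stay in $\{J\le2\}$. If $\vartheta$ solves \eqref{eq:param}, then $\vartheta/\ell$ solves it with gains $\ell^{\nu-2}k_i$ and error $d/\ell^{\nu-1}$. Therefore every solution satisfies
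\begin{equation}
\label{eq:global}
J(\vartheta(t))\le2\max\big\{J(\vartheta(0)),\,(\|d\|/\delta_1)^{\nu/(\nu-1)}\big\}.
\end{equation}

\subsection{Exact Criteria for Stationarity and Convergence}

The next theorem does not use Assumption~\ref{as:class}. It shows that our two conditions on the cost are forced by natural questions about \eqref{eq:param}.

\begin{thm}
\label{thm:exact}
Let $J$ satisfy Assumption~\ref{as:tame}. Consider all bounded solutions of \eqref{eq:param} on $[0,\infty)$, for all gains $k_i\ge0$ and all errors with $d(t)\to0$.
\begin{enumerate}
\item[(a)] $J$ is sign-rigid if and only if, along each such solution, $\partial_iJ(\vartheta(t))\to0$ for every $i$ with $\int_0^\infty k_i\,dt=\infty$.
\item[(b)] $J$ is slice-isolated if and only if each such solution converges to a point.
\end{enumerate}
\end{thm}

\begin{proof}
Let $J$ be sign-rigid, and apply Theorem~\ref{thm:descent} on a ball containing the solution. Fix $r>0$. At late times, every piece whose endpoints are $r$ apart in $D$ has drop at least $cr^p/2$. Since $J$ is bounded on the ball, only finitely many such pieces can follow one another. Hence $\Pi(\vartheta(t))$ converges to some $y$. For slice-isolated $J$, this is convergence of $\vartheta(t)$. In general, all limit points lie in the fiber over $y$, so $\partial_iJ\to0$ whenever $\sigma_i(y)=0$. If $\sigma_i(y)\ne0$, then by (P2) the coordinate $\vartheta_i$ is eventually monotone with speed at least $k_i\lambda/2$. Boundedness then gives $\int_0^\infty k_i\,dt<\infty$.

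Conversely, let $\xi:[0,1]\to\R^n$ be a neutral path with index set $S$ and $\xi(0)\ne\xi(1)$. Put $\vartheta(t)=\xi(\max\{\sin t,0\})$. For $j\in S$, take $k_j=1+t$ and $d_j=-\dot\vartheta_j/(1+t)$, and set the other gains and errors to zero. This is a bounded, nonconvergent solution with $d\to0$, which completes (b). If $J$ is not sign-rigid, we can choose $\xi$ with $\partial_iJ(\xi(0))=0\ne\partial_iJ(\xi(1))$ for some $i$, necessarily outside $S$. Setting $k_i=1$ whenever $\sin t<0$ leaves $\vartheta$ a solution. Now $\int_0^\infty k_i\,dt=\infty$, but $\partial_iJ(\vartheta(t))$ does not tend to zero.
\end{proof}

\subsection{Which Costs Qualify}

\begin{prop}
\label{prop:costs}
Let $J$ satisfy Assumption~\ref{as:tame}.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:class}, $J$ is sign-rigid if $n\le2$, or if $n=3$ and $J$ is real-analytic.
\item[(b)] A polynomial $J$ of degree $\nu\ge2$ is slice-isolated whenever its leading form lies outside a proper algebraic set that depends only on $n$ and $\nu$.
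\item[(c)] For Lebesgue almost every choice of univariate polynomials $P_1,\dots,P_n$ of degree at most $2n+1$, the cost $J+\sum_iP_i(\vartheta_i)$ is slice-isolated.
\end{enumerate}
\end{prop}

\begin{proof}
(a) A neutral path through the origin is constant, because $J$ is constant along it. Consider any other neutral path, with index set $S$. The gradient does not vanish on it, so $|S|<n$. If $|S|=n-1$, the one remaining partial derivative has no zero on the path and keeps its sign. This settles $n\le2$ and leaves $n=3$, $|S|=1$. An analytic, radially unbounded cost is not constant on any segment, so in that case the path is constant.

(b) Suppose that the restriction of the leading form to each $\mathbb C^S$, $S\ne\emptyset$, has no nonzero critical point. On any slice $a+\R^S$, the equations $\partial_iJ=0$, $i\in S$, then have no complex solutions at infinity, and hence only finitely many solutions. The supposition says that a product of discriminants is nonzero. That product does not vanish identically, as the form $\sum_i\vartheta_i^\nu$ shows.

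(c) It suffices to work in a fixed ball. If $\tilde J=J+\sum_iP_i$ has a nonconstant neutral path there, it has a definable one on which each coordinate is constant or strictly monotone. Let $S\ne\emptyset$ index the monotone coordinates, and choose $n+1$ distinct points $z^0,\dots,z^n$ on this path. They lie in one slice, and
\[
\partial_i\tilde J(z^j)=0\quad(i\in S),\qquad \tilde J(z^j)=\tilde J(z^0).
\]
For fixed points $z^j$, these are $(n+1)|S|+n$ affine conditions on the coefficients of the $P_i$. They are independent by Hermite interpolation, since for each $i\in S$ the numbers $z_i^0,\dots,z_i^n$ are distinct. The configurations $(z^j)$ form a definable set of dimension at most $(n+1)|S|+n-|S|$. The exceptional coefficients therefore lie in a definable set of codimension at least $|S|\ge1$.
\end{proof}

\begin{cor}
\label{cor:threshold}
All real-analytic costs on $\R^n$ that satisfy Assumption~\ref{as:class} are uniformly robust if and only if $n\le3$. In every dimension, a polynomial satisfying Assumption~\ref{as:class} is uniformly robust if its leading form avoids the algebraic set of Proposition~\ref{prop:costs}(b).
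\end{cor}

\begin{proof}
The positive statements follow from Theorem~\ref{thm:robust} and Proposition~\ref{prop:costs}. For $n\ge4$, take the quartic form $J_\star+\sum_{i>4}\vartheta_i^4$ and keep the extra coordinates at zero. The unbounded solution of Section~\ref{sec:example} violates \eqref{eq:global}.
\end{proof}

\section{Additional Examples}

\subsection{RMSProp and AdaHessian}

Both methods use the gains $k/(\varepsilon+\sqrt{|\varphi_i|})$ with $k,\varepsilon>0$. RMSProp with an inexact gradient has $q_i=(\partial_iJ+d_i)^2$. AdaHessian without momentum has $q_i=(\partial_i^2J)^2$ and needs $J\in\mathcal C^2$. Both are instances of \eqref{eq:system}.

\begin{cor}
Let $J$ be sign-rigid and satisfy Assumptions~\ref{as:class} and~\ref{as:tame}. For each $R>0$ there are $\delta_0,C,\alpha>0$, independent of $K$, $q$, $\omega_\ell$, and $\varphi(0)$, such that every maximal solution of \eqref{eq:system} with $J(\vartheta(0))\le R$ and $\|d\|\le\delta_0$ is complete and bounded, and
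\begin{align*}
\sup_{t\ge0}J(\vartheta(t))&\le J(\vartheta(0))+C\|d\|^\alpha,\\
\limsup_{t\to\infty}J(\vartheta(t))&\le C\|d\|^\alpha .
\end{align*}
If in addition $d(t)\to0$, then $(\vartheta,\varphi)\to(0,q(0,0))$.
\end{cor}

\begin{proof}
Theorem~\ref{thm:robust} bounds $\vartheta$ without reference to $\varphi$. The filter then has a bounded input, so $\varphi$ is bounded and the solution is complete. The gains are thus bounded away from zero, and $\tau(t)\to\infty$. Both estimates follow from \eqref{eq:iss}. For the last claim, apply them from arbitrarily late initial times.
\end{proof}

In particular, the error bound does not deteriorate as $\varepsilon\to0$. The adaptation law of Section~\ref{sec:example} was built for the purpose, and we do not claim that RMSProp with its own law diverges on $J_\star$.

\subsection{Coordinate Descent and Adam Iterations}

\begin{cor}
\label{cor:iter}
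Let $J$ be sign-rigid and satisfy Assumption~\ref{as:tame}. Let $\vartheta^{j+1}_i=\vartheta^j_i-k_i^jm_i^j$ define a bounded sequence, with $k_i^j\ge0$, $\vartheta^{j+1}-\vartheta^j\to0$, and $m^j-\nabla J(\vartheta^j)\to0$. Then $\partial_iJ(\vartheta^j)\to0$ for every $i$ with $\sum_jk_i^j=\infty$. If $J$ is slice-isolated, the sequence converges.
\end{cor}

\begin{proof}
The linear interpolation solves \eqref{eq:param} with $k_i=k_i^j$ and $d=m^j-\nabla J(\vartheta(t))$ on $[j,j+1)$. By uniform continuity of $\nabla J$ on bounded sets, $d\to0$. Apply Theorem~\ref{thm:exact}.
\end{proof}

Suppose, for example, that $m^j=\nabla J(\vartheta^j)$, that $\nabla J$ is $\Lambda$-Lipschitz on a ball containing the iterates, and that $0\le k_i^j\le\bar k<2/\Lambda$. The descent lemma makes the steps square summable. So for a slice-isolated cost, the iterates converge for every order of the coordinates and every such choice of step sizes, with no lower bound on their ratios.

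The corollary also covers bounded runs of full-batch Adam \cite{adam} with $\beta_1^2<\beta_2<1$ and learning rates that tend to zero. The steps are then bounded by a multiple of the learning rate, which also forces the momentum to track the gradient.

\subsection{Analyticity Is Needed in Dimension Three}

This example adapts the cycle of Powell \cite{powell} to Assumption~\ref{as:class}. Let $Q=-(\vartheta_1\vartheta_2+\vartheta_2\vartheta_3+\vartheta_3\vartheta_1)$ and
\[
J=\max\{Q,0\}^2+\max\{|\vartheta|^2-4Q,0\}^2 .
\]
This cost is $\mathcal C^1$, semialgebraic, positive definite, and homogeneous of degree four, so it satisfies both assumptions. Put $a_j=(-1)^j\ln j$. At stage $j$, for large $j$, let the three coordinates hold the values $a_j,a_{j+1},a_{j+2}$, and move the one holding $a_j$ to $a_{j+3}$.

On this edge, $Q=(1+o(1))\ln^2j$ and $|\vartheta|^2\le(3+o(1))\ln^2j$, so $J=Q^2$. The partial derivative in the moving coordinate is
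\[
-2Q\,(a_{j+1}+a_{j+2})=O(j^{-1}\ln^2j).
\]
Traverse the edge in unit time, with gain $j$ in that coordinate and zero in the others. The result is an unbounded solution of \eqref{eq:param} with $d\to0$. By \eqref{eq:global}, $J$ is not uniformly robust. For costs satisfying only Assumptions~\ref{as:class} and~\ref{as:tame}, the last robust dimension is therefore two.

\subsection{A Limitation of Path-Length Arguments}
\label{sec:length}

The scalar Lyapunov function in \cite[Prop.~1]{wang} contains a gain-independent term that pays for the total variation of $q(\vartheta(t))$. Its authors point out that the formula does not carry over to $n>1$. In three dimensions no such term need exist, even for diagonal gains and $q=\vartheta_1$.

With $u=\vartheta_2+\vartheta_3$ and $v=\vartheta_2-\vartheta_3$, let
\[
J=\vartheta_1^4+u^4+v^4+u\vartheta_1^3-u^2v\vartheta_1 .
\]
Young's inequality gives $J\ge\frac18\vartheta_1^4+\frac14u^4+\frac12v^4$, so $J$ is uniformly robust by Corollary~\ref{cor:threshold}. For $u\in[\frac12,1]$ and small $\vartheta_1$ and $v$, both $\partial_2J$ and $\partial_3J$ are positive, and
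\[
\partial_1J=3u\vartheta_1^2+4\vartheta_1^3-u^2v .
\]
Let $h_j=j^{-2}$. For a large $j$, start at $u=1$, $v=0$, $\vartheta_1=\sqrt{h_j}/8$, and perform four moves:
\begin{enumerate}
\item lower $\vartheta_3$ by $h_j$, so that $v=h_j$;
\item raise $\vartheta_1$ to $\sqrt{h_j}/4$, during which $\partial_1J<0$;
\item lower $\vartheta_2$ by $h_j$, so that $v=0$;
\item lower $\vartheta_1$ to $\sqrt{h_{j+1}}/8$, during which $\partial_1J>0$.
\end{enumerate}
Repeat with $j+1$, and so on. Every move is strictly downhill, and $u$ stays above $\frac12$ because $\sum h_j$ is small. This is a bounded solution of \eqref{eq:param} with $d=0$, and $\vartheta_1$ has infinite variation because $\sum\sqrt{h_j}=\infty$. Hence no continuous function of $\vartheta$ decreases at least at the rate $|\dot\vartheta_1|$ along all error-free solutions of \eqref{eq:param}.

\section{Conclusion}

With exact gradients, the stability of the interconnection in \cite{wang} depends on neither the adaptation law nor the dimension. With inexact gradients and diagonal gains, a semiglobal robustness estimate that is uniform over adaptation laws holds for all of its real-analytic costs up to dimension three and for generic polynomial costs in every dimension. It fails for a quartic in dimension four. Among $\mathcal C^1$ subanalytic costs, sign rigidity and slice isolation are the exact conditions for stationarity and for convergence of bounded solutions under arbitrary diagonal gains and vanishing errors. For uniform robustness we have shown only that sign rigidity is sufficient. An exact criterion for that property, and explicit values of the exponents in \eqref{eq:descent}, are left open.

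\end{document}
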